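# A Trichotomy for Model Checking with Global Freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the data domains over which fresh-register automata can be model checked against the history-dependent modal μ-calculus. A data domain is any countably infinite structure over a finite relational signature; no homogeneity or computability is assumed. If the relations of the domain are definable from finitely many sorts, the problem is EXPTIME-complete. If they also require a perfect matching on a single sort, it is EXPSPACE-complete. Over every other domain it is undecidable, already for a fixed formula with one least fixpoint. The proof uses stability theory to find two counters in the history. We extend the classification to histories in which each name follows a finite life cycle, such as allocation and deallocation. Finally, we show that over the ordered rationals, where model checking is undecidable, bisimilarity of fresh-register automata is decidable and ACKERMANN-complete.

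## 1 Introduction

Register automata [11] describe computations over an infinite set of data values, or *names*. They were designed for *pure* names, which can only be tested for equality. Much of their theory carries over to names with more structure, such as ordered timestamps, nested identifiers or vertices of a graph [3]. For each decision problem in the area, it is therefore natural to ask over which data domains it can be solved.

Fresh-Register Automata (FRAs) [22] can in addition require a name to be *globally fresh*, that is, absent from the history of the computation. This captures the creation of channels, references and sessions. It also makes configurations unbounded, as each one carries the set of names seen so far.

Two modal μ-calculi have been developed for history-dependent computation: the calculus of Eberhart and Klin [5], and the logic μFHML of Bandukara and Tzevelekos [2]. Both have decidable model checking over pure names, because all but boundedly many names of the history can be forgotten. Without histories, model checking is decidable over ordered names too [12].

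Here we determine exactly which domains allow model checking with histories. Throughout, a domain is a countably infinite structure over a finite relational signature. Our results are as follows.

- We prove a trichotomy for model checking μFHML on FRAs (Theorem 8). The problem is EXPTIME-complete over *sorted* domains, which consist of finitely many sorts of pure names. It is EXPSPACE-complete over the remaining *paired* domains, where the names of one sort come in dual pairs. It is undecidable over all other domains.
- We derive the lower bounds from a structure theorem (Theorem 15). In every domain that is not paired, a single growing finite set and first-order tests suffice to maintain two counters.
- We classify the histories that record a *phase* for each name (Theorem 21). Over pure names, model checking is decidable exactly when at most one non-initial phase can be left again. This covers session termination and the reuse of deallocated names.
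- We show that bisimilarity has a different boundary. For FRAs over $(\mathbb Q,<)$ it is ACKERMANN-complete (Theorem 22).

**Related work.** The closest works are [2, 5]. The sorted case of our trichotomy is essentially known: an exponential upper bound for pure names is given in [2], and hardness is classical for fixpoint logics [23]. Undecidability is also easy to see for some individual domains, such as $(\mathbb Q,<)$. Our contribution is the intermediate case and the proof that no further domain is decidable.

A dichotomy of a similar kind was conjectured by Lasota for Petri nets with homogeneous data [13], and proved for strongly homogeneous 3-graphs in [14]. There the proposed boundary is a well-quasi-ordering condition. Grigore and Tzevelekos [8] use several histories of pure names as counters when studying emptiness, and Section 7 builds on that idea. Bisimilarity of the standard FRA variants over pure names is in EXPTIME [16].

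In model theory, Baldwin and Shelah [1] and Braunfeld and Laskowski [4] study what becomes definable when unary predicates are added to a structure. We follow them in separating the order property from forking between single elements, and in taking independent copies of a configuration. They allow any number of arbitrary predicates. We have one predicate, which is finite and can only grow, and the resulting boundary is different.

## 2 Data domains and fresh-register automata (FRAs)

We start with the structures from which names are drawn.

**Definition 1.** A ***data domain*** $\mathbb A$ is a countably infinite structure over a finite relational signature. Its elements are called ***names***. Equality is always available.

Operations can be represented by their graphs. The next definition describes the domains that turn out to be decidable.

**Definition 2.** A *pairing* of $\mathbb A$ is a partition of its names into sets $P_1,\dots,P_s,C$, with $C$ empty or infinite, together with an involution $a\mapsto a^*$ of $C$ without fixed points. We require that every permutation of names that preserves each $P_i$ and commutes with $*$ on $C$ be an automorphism of $\mathbb A$.

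We call $\mathbb A$ ***paired*** if it has a pairing, and ***sorted*** if it has one with $C=\emptyset$.

Equivalently, the relations of $\mathbb A$ are quantifier-free definable from the $P_i$ and $*$. It suffices to check the requirement for *finite* permutations, which move only finitely many names. Indeed, any permutation as in the definition agrees with a finite one of the same kind on any given finite set.

Two names $a,b$ are ***twins*** if the transposition $(a\ b)$ is an automorphism, where $(a\ a)$ is the identity. This is an equivalence relation, and it is first-order definable because the signature is finite. A domain is sorted iff it has finitely many twin classes.

**Example 3.** Pure names are sorted, also when there are finitely many sorts and constants. Channel endpoints with a symmetric relation $\mathit{dual}$ form an infinite perfect matching. This domain is paired but not sorted.

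Every paired domain has two distinct twins. So the following are not paired: $(\mathbb Q,<)$, the random graph, a countably infinite vector space over a finite field, and a *directed* matching such as that from public to private keys.

In a paired domain, any infinite set contains two names that are exchanged by an automorphism moving at most four names. So an equivalence relation with infinitely many classes of size at least three is not paired either.

We now let FRAs test the relations of the domain.

**Definition 4.** An ***FRA over $\mathbb A$*** with $r$ registers is a tuple $\mathcal A=\langle Q,\mu,\Sigma,\delta\rangle$. Here $Q$ and $\Sigma$ are finite sets of *states* and *tags*, and $\mu(q)\subseteq[1,r]$ lists the registers available at $q$. The finite set $\delta$ consists of *transitions* $(q,t,g,u,q')$, some of which are *marked*, where:

- $q,q'\in Q$ and $t\in\Sigma$;
- the *guard* $g$ is a quantifier-free formula in variables $z_i$, for $i\in\mu(q)\cup\{0\}$;
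- the *update* is a map $u:\mu(q')\to\mu(q)\cup\{0\}$.

A *configuration* is a triple $(q,\rho,H)$, with $H$ a finite set of names, called the *history*, and $\rho:\mu(q)\to H$. Write $\rho_a=\rho[0\mapsto a]$. A transition as above yields the step
$$(q,\rho,H)\xrightarrow{t,a}(q',\ \rho_a\circ u,\ H\cup\{a\})$$
provided that $\mathbb A\models g(\rho_a)$ and, if the transition is marked, $a\notin H$.

Thus marked transitions read globally fresh names. The known-name and locally fresh transitions of [2, 22] are given by equality guards.

## 3 Fresh HML with recursion over a data domain

In this section we present the logic and state the main theorem.

**Definition 5.** The formulas of μFHML over $\mathbb A$ are
$$\phi::= x=y\mid R(\vec x)\mid \#x\mid\neg\phi\mid\phi\lor\phi\mid\bigvee\nolimits_x\phi\mid\langle t,x\rangle\phi\mid(\mu X(\vec x).\phi)(\vec y)\mid X(\vec y),$$
where $R$ is a relation of $\mathbb A$ and each bound recursion variable $X$ occurs positively.

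A formula is evaluated at a configuration $(q,\rho,H)$ under an assignment $\eta$ of names to its free variables:

- $x=y$ and $R(\vec x)$ are evaluated in $\mathbb A$, and $\#x$ holds if $\eta(x)\notin H$;
- $\bigvee_x$ ranges over all names and leaves the configuration unchanged;
- $\langle t,x\rangle\phi$ holds if some step labelled $(t,\eta(x))$ leads to a configuration satisfying $\phi$;
- $\mu X(\vec x)$ is a least fixpoint among the maps from $\mathbb A^{|\vec x|}$ to sets of configurations.

We use the usual derived connectives, and write $\langle t,\vec x\rangle$ for $\langle t,x_1\rangle\cdots\langle t,x_n\rangle$. A *sentence* has no free variables of either kind.

For a fixed domain $\mathbb A$, the ***model checking problem*** $\mathrm{MC}(\mathbb A)$ takes an FRA, a state $q_0$ with $\mu(q_0)=\emptyset$ and a sentence. It asks whether the sentence holds at $(q_0,\emptyset,\emptyset)$.

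**Example 6.** Over channel endpoints, the formula
$$\bigwedge\nolimits_{x,y}\big(\mathit{dual}(x,y)\to(\#x\leftrightarrow\#y)\big)$$
says that no channel has had exactly one endpoint used. If $n$ channels are half used, then at least $n$ steps are needed to make it true. So the history cannot be trimmed to a bounded size here.

**Remark 7 (Comparison with [2, 5]).** The test $\#x$ comes from [5], and the syntax for recursion follows [2]. The fresh quantifier of [2] is definable from $\#$, as observed there. Our upper bounds allow $\#$ and our lower bounds do not need it, so the choice of freshness connective is immaterial.

We work with FRAs because they are finitely presented. The abstract fresh transition systems in the first arXiv version of [2] may, for instance, enable a tag exactly when $|H|$ belongs to an undecidable set.

**Theorem 8.** *Let $\mathbb A$ be a data domain.*

1. *If $\mathbb A$ is sorted, then $\mathrm{MC}(\mathbb A)$ is EXPTIME-complete.*
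2. *If $\mathbb A$ is paired but not sorted, then $\mathrm{MC}(\mathbb A)$ is EXPSPACE-complete.*
3. *Otherwise $\mathrm{MC}(\mathbb A)$ is undecidable. This holds already for FRAs with equality guards and a fixed sentence, depending only on $\mathbb A$, which has no $\#$ and just one fixpoint, of arity zero.*

The upper bounds are Proposition 9. The lower bounds follow from Propositions 13 and 14 together with Theorem 15.

## 4 Parity games and model checking on paired domains

We reduce model checking to a parity game and then compress its positions. A *one-counter parity game* has finitely many control states, each with an owner and a rank, and a counter in $\mathbb N$. Moves may test the counter for zero and change it by at most one. The winner from a given state with counter zero can be decided in polynomial space [19].

**Proposition 9.** *If $\mathbb A$ is paired then $\mathrm{MC}(\mathbb A)$ is in EXPSPACE. If $\mathbb A$ is sorted then it is in EXPTIME.*

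*Proof.* Put the sentence $\phi_0$ in negation normal form, with each variable bound once. It is a formula of least fixpoint logic over the structure of configurations and names. Hence it holds iff Defender wins the standard model checking game [7].

The positions of this game are tuples $(\psi,\eta,q,\rho,H)$, where $\psi$ is a subformula and $\eta$ assigns names to the variables in scope. Defender resolves disjunctions, $\bigvee_x$ and diamonds, and Attacker resolves their duals. Fixpoint moves pass the arguments to the body of the fixpoint. A play ends at a literal, where Defender wins iff it is true, or when a player cannot move and so loses. Ranks depend only on $\psi$, and there are $O(|\phi_0|)$ of them.

Fix a pairing in which each $P_i$ is infinite or a singleton. A *cell* is a set $\{a\}$ with $a\notin C$, or $\{a,a^*\}$ with $a\in C$. The *kind* of a cell records its part of the partition and how many of its names lie in $H$. Let $n_\kappa\in\mathbb N\cup\{\infty\}$ be the number of cells of kind $\kappa$. Call the kind $(C,1)$ *half*. For every other kind, $n_\kappa$ is always infinite, or always at most one, or never decreases.

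A *holder* is an available register or a variable in scope. Let $N$ be one more than the total number of registers and variables. The *summary* of a position consists of:

- $\psi$ and $q$;
- for each holder, the kind of the cell of its name, and whether that name is in $H$;
- for each two holders, whether their names are equal and whether they are dual;
- $\min(n_\kappa,N)$ for each kind $\kappa$.

The *counter* of a position is $\max(n_{\rm half}-N,0)$.

We claim that the summary, and whether the counter is zero, determine the summaries of the successors and the accompanying counter changes. First, two tuples with the same parts, equalities and dualities are related by an automorphism. So the summary determines the truth of literals and guards, by a fixed finite table for each relation. We now go through the moves.

- Boolean and fixpoint moves only copy or discard held names.
- A quantifier move picks a name in a held cell or in an unheld one. In the first case the summary lists the options. An unheld cell of kind $\kappa$ exists iff $n_\kappa$ exceeds the number of held cells of that kind, which is less than $N$. In an unheld half cell, either the old or the fresh name may be picked.
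- A modal move reads a held name. If this name is fresh, its cell passes from a known kind $\kappa$ to a known kind $\kappa'$. The truncated value of $n_{\kappa'}$ can be increased directly, with any overflow of $n_{\rm half}$ going to the counter. The value $n_\kappa$ is infinite or exactly known, unless $\kappa$ is half. In that case we decrease the counter if it is positive, and the truncated value otherwise.

This proves the claim and effectively defines a one-counter parity game. Mapping a position to its summary and counter is a bisimulation that preserves owners, ranks and the outcome at literals. It therefore preserves winners.

There are $|\phi_0|\cdot|Q|\cdot2^{O(N^2)}$ summaries, so [19] gives exponential space. If $C=\emptyset$ then the counter stays at zero. We obtain a finite game of exponential size with linearly many ranks, which is solvable in exponential time. ∎

## 5 Counting with histories

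We next isolate what is needed to simulate counters. The difficulty is that names are chosen nondeterministically from a domain about which little is known. We therefore represent a counter by the size of a definable set. Each step changes this set in boundedly many elements, so a first-order formula can check the effect of any choice.

Let $\mathbb B$ be a structure. A *store* of width $m$ is a pair $\sigma=(H,\vec p)$, with $H\subseteq\mathbb B$ finite and $\vec p\in H^m$. Its *successors* are the stores $(H\cup\{\vec p\,'\},\vec p\,')$ for $\vec p\,'\in\mathbb B^m$. For a first-order formula $\chi(x,\vec y)$ with an additional unary predicate for $H$, put
$$\chi[\sigma]=\{a\in H\mid(\mathbb B,H)\models\chi(a,\vec p)\}.$$
A *walk* is a finite sequence in $\mathbb N^k$ that starts at zero and changes one coordinate by $\pm1$ at each step.

**Definition 10.** Fix a width $m\ge1$, formulas $\chi_1,\dots,\chi_k$ without parameters, and integers $b_i\geq0$, $d_i\geq1$ and $e$. A store $\sigma$ *represents* $\vec n\in\mathbb N^k$ if $|\chi_i[\sigma]|=b_i+d_in_i$ for all $i$. A successor $\sigma'$ of $\sigma$ is *close* if $|\chi_i[\sigma]\mathbin\triangle\chi_i[\sigma']|\leq e$ for all $i$.

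These data form a ***$k$-counter scheme*** for $\mathbb B$ if every walk is represented, term by term, by a sequence of stores in which each is a close successor of the previous one.

**Example 11.** Over $(\mathbb Q,<)$, let $\chi_i(x,y_1,y_2)$ be $x<y_i$, with $b_i=0$ and $d_i=e=1$. In a walk of length $\ell$, represent $(n_1,n_2)$ by the store $(\{0,\dots,\ell\},(n_1,n_2))$.

A scheme provides the following first-order tests on a store $(H,\vec y)$.

- $\mathit{zero}_i(\vec y)$ says that $\chi_i[H,\vec y]$ has exactly $b_i$ elements.
- $\mathit{start}(\vec y)$ says that all of $\vec y$ lies in $H$ and every $\mathit{zero}_i(\vec y)$ holds.
- Let $S_i=\chi_i[H,\vec y]$ and $S_i'=\chi_i[H\cup\{\vec z\},\vec z]$. For $\vec v\in\mathbb Z^k$, the formula $\mathit{step}_{\vec v}(\vec y,\vec z)$ says that, for all $i$,
$$|S_i\mathbin\triangle S_i'|\leq e\quad\text{and}\quad|S_i'\setminus S_i|-|S_i\setminus S_i'|=d_iv_i.$$

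Suppose that $(H,\vec y)$ represents $\vec n$, and that $\vec n+\vec v\in\mathbb N^k$. Then $\mathit{step}_{\vec v}(\vec y,\vec z)$ holds exactly when the successor given by $\vec z$ is close and represents $\vec n+\vec v$.

**Lemma 12.** *A counter scheme for an elementary extension of $\mathbb A$ is also one for $\mathbb A$.*

*Proof.* The stores representing a given walk involve finitely many elements. Replace each history by an explicit list of variables. The existence of such stores then becomes a first-order sentence, which also holds in $\mathbb A$. ∎

Suppose that a state has a marked loop with tag $\mathsf{new}$ and a trivial guard. At this state, $x\in H$ is expressed by $\neg\langle\mathsf{new},x\rangle\top$. We use this to read the tests above as μFHML formulas.

**Proposition 13.** *If $\mathbb A$ has a 2-counter scheme then $\mathrm{MC}(\mathbb A)$ is undecidable, under the restrictions of Theorem 8(3).*

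*Proof.* Take a two-counter machine with transitions $(s,o,s')$, where $o$ is an increment, a decrement or a zero test. It is undecidable whether its final state is reachable from its initial state with both counters zero [15].

We build an FRA with $m$ registers. Its states are $q_0$, the states of the machine, and private intermediate states for the paths below.

- At $q_0$, a loop with tag $\mathsf{any}$ reads an arbitrary name.
- A path of $m$ transitions with tag $\mathsf{init}$ leads from $q_0$ to the initial state of the machine. It stores its inputs in registers $1,\dots,m$.
- For each $(s,o,s')$, a path of $2m$ transitions with tag $o$ leads from $s$ to $s'$. The first $m$ read the register contents in order. The last $m$ read arbitrary names and store them in registers $1,\dots,m$.
- The final state has a loop with tag $\mathsf{halt}$.
- The state $q_0$ and all machine states have a marked $\mathsf{new}$ loop.

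Let $\vec e_i$ be the $i$-th unit vector. For an increment, a decrement and a zero test of counter $i$, let $\mathit{test}_o(\vec y,\vec z)$ be, respectively,
$$\mathit{step}_{\vec e_i}(\vec y,\vec z),\qquad\neg\mathit{zero}_i(\vec y)\land\mathit{step}_{-\vec e_i}(\vec y,\vec z),\qquad\mathit{zero}_i(\vec y)\land\vec z=\vec y.$$
The following sentence does not depend on the machine:
$$\begin{aligned}\mu X.\ &\bigvee\nolimits_x\big(\langle\mathsf{halt},x\rangle\top\lor\langle\mathsf{any},x\rangle X\big)\ \lor\ \bigvee\nolimits_{\vec y}\big(\mathit{start}(\vec y)\land\langle\mathsf{init},\vec y\rangle X\big)\\&\lor\ \bigvee\nolimits_o\bigvee\nolimits_{\vec y,\vec z}\big(\mathit{test}_o(\vec y,\vec z)\land\langle o,\vec y\,\vec z\rangle X\big).\end{aligned}$$
It holds at $(q_0,\emptyset,\emptyset)$ iff the final state can be reached by some $\mathsf{any}$ steps, an $\mathsf{init}$ block and a sequence of $o$ blocks, each passing its test.

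Consider such a path. After the $\mathsf{init}$ block, the history and registers form a store representing $(0,0)$. Each later block performs its operation correctly on the represented values. So the machine reaches its final state.

Conversely, a run of the machine gives a walk once zero tests are omitted. Take stores representing this walk, and read the first history using the $\mathsf{any}$ loop. The tuples of the stores then supply blocks that pass all tests. ∎

One can also use $\#$ in place of the $\mathsf{new}$ loops. Undecidability then holds for automata without marked transitions, with the history visible only to the formula, as in [5].

With a single counter we obtain the following, which is proved in Appendix A.

**Proposition 14.** *$\mathrm{MC}(\mathbb A)$ is EXPTIME-hard for every data domain $\mathbb A$. It is EXPSPACE-hard if $\mathbb A$ has a 1-counter scheme.*

## 6 Domains that can count

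We now prove the structure theorem, which completes the proof of Theorem 8.

**Theorem 15.** *Every data domain that is not paired has a 2-counter scheme. Every data domain that is not sorted has a 1-counter scheme.*

Fix an elementary extension $\mathbb U$ of $\mathbb A$ that is $\lambda$-saturated and strongly $\lambda$-homogeneous, for some $\lambda>2^{\aleph_0}$. By Lemma 12 it suffices to find schemes for $\mathbb U$.

We use textbook model theory, for which see [20, Chapters II–III] and [21, Chapters 5–8]. By saturation, a definable subset of $\mathbb U$ of size at most $2^{\aleph_0}$ is finite. The same holds for the number of classes of a definable equivalence relation.

### Unstable domains

If the theory of $\mathbb A$ is unstable, then the order property is witnessed with a single variable on one side. That is, there are a formula $\varphi(x,\vec y)$ and an indiscernible sequence $\vec c_i=(a_i,\vec b_i)$, $i\in\mathbb N$, in $\mathbb U$ such that
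$$\varphi(a_i,\vec b_j)\iff i<j.$$
Indiscernibility means that the formulas satisfied by $\vec c_{i_1},\dots,\vec c_{i_n}$ depend only on the relative order of the indices.

**Lemma 16.** *If the theory of $\mathbb A$ is unstable then $\mathbb A$ has a 2-counter scheme.*

*Proof.* Suppose that coordinate $u$ of $\vec c_i$ equals coordinate $v$ of $\vec c_j$ for some $i<j$. Then this holds for all $i<j$, so both coordinates are constant along the sequence. Let $B$ be the set of values of the constant coordinates, and let $B_i$ contain the other entries of $\vec c_i$. The sets $B,B_0,B_1,\dots$ are thus pairwise disjoint.

For a walk of length $\ell$, let $H=B\cup B_0\cup\dots\cup B_{\ell+1}$. For $1\leq j\leq\ell+1$, let $S_j$ be the set of $x\in H$ on which $\varphi(x,\vec b_j)$ and $\varphi(x,\vec b_0)$ disagree. Indiscernibility gives the following.

- $S_j$ is disjoint from $B$, and from $B_i$ for $i>j$.
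- $b=|S_j\cap(B_0\cup B_j)|$ does not depend on $j$.
- $d=|S_j\cap B_i|$ is the same for all $0<i<j$. It is positive, as $a_i\in S_j\cap B_i$.
- $S_j\mathbin\triangle S_{j+1}\subseteq B_j\cup B_{j+1}$.

Hence $|S_{n+1}|=b+dn$, where $b$ and $d$ do not depend on $\ell$. Let $\chi_i(x,\vec y_0,\vec y_1,\vec y_2)$ say that $\varphi(x,\vec y_i)$ and $\varphi(x,\vec y_0)$ disagree. Represent $(n_1,n_2)$ by the store $(H,(\vec b_0,\vec b_{n_1+1},\vec b_{n_2+1}))$. This is a scheme with $e=2|\vec c_0|$. ∎

### Stable domains

For the rest of the section, assume that the theory of $\mathbb A$ is stable. All types are taken over $\mathbb A$. A *copy* of a tuple is a tuple of the same type, or equivalently its image under an automorphism fixing $\mathbb A$ pointwise. Elements of $\mathbb U\setminus\mathbb A$ are called *external*.

Forking over the model $\mathbb A$ gives a notion of *independence* for finite families of finite tuples. We need only these standard properties.

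- **(I1)** Independence depends only on the type of the family, and not on its order. It holds for one-member families, and it passes to subfamilies and subtuples. If each member of an independent family is split into an independent family, then all the pieces together are independent.
- **(I2)** Any finitely many tuples, with repetitions allowed, have copies that form an independent family.
- **(I3)** The type of an independent family is determined by the types of its members.
- **(I4)** Suppose that $b$ is external and has a finite orbit under the automorphisms fixing $\mathbb A\cup\{a\}$ pointwise. Then $(a,b)$ is not independent.

Taking $b=a$ in (I4) shows that independent tuples of external elements are disjoint.

**Definition 17.** A ***circuit*** is a minimal finite set of external elements that is not independent, when seen as a family of singletons. The *graph* of a finite set $W$ of external elements joins two elements if they lie in a common circuit contained in $W$.

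Circuits have at least two elements. The idea is that circuits can be recognised inside the history, so that partly completed circuits can serve as units of a counter.

**Lemma 18.** *$\mathbb A$ has a 2-counter scheme in each of the following cases:*

*(a) two distinct circuits intersect;*

*(b) two elements of different types each lie in some circuit.*

*Moreover, (c) $\mathbb A$ has a 1-counter scheme if there is any circuit.*

*Proof.* We first choose, for each counter $i$, sets $Y_i\subsetneq Z_i$ and a formula $\psi_i(x)$ with parameters in $\mathbb A$.

- In case (a), let $a\in K\cap K'$ for circuits $K\neq K'$. Put $Y_1=\{a\}$, $Y_2=K$, $Z_1=Z_2=K\cup K'$ and $\psi_1=\psi_2=\top$. By minimality of circuits, $1<|K|<|K\cup K'|$.
- In case (b), let $a_1\in K_1$ and $a_2\in K_2$ have different types. Put $Y_i=\{a_i\}$ and $Z_i=K_i$. Let $\psi_1$ hold of $a_1$ but not of $a_2$, and put $\psi_2=\neg\psi_1$.
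- In case (c), let $a\in K$. Put $Y_1=\{a\}$, $Z_1=K$ and $\psi_1=\top$.

All these sets have connected graphs. Let $Z$ be the union of the $Z_i$, enumerated as a tuple of length $n$. Consider any independent family of copies of $Z$. We make two observations about it.

First, every circuit in the union of the family lies within one copy. Otherwise its intersections with the copies are proper subsets of it, and so are independent. By (I1) the circuit would itself be independent.

Second, any $n$-tuple from the union involves at most $n$ copies. By (I1) and (I3), its type belongs to a finite set of types that does not depend on the family. Whether its entries form a circuit depends only on its type, and finitely many types can be separated by formulas. So one formula $\theta(x_1,\dots,x_n)$ with parameters in $\mathbb A$ expresses, on every such union, that $\{x_1,\dots,x_n\}$ is a circuit.

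Let $\vec c$ be a nonempty tuple from $\mathbb A$ containing the parameters of $\theta$ and the $\psi_i$. Given a walk of length $\ell$, take $\ell$ independent copies of $Z$ by (I2). Start with the history $\{\vec c\}$ and proceed as follows.

- To increment counter $i$, choose an unused copy and add its $Y_i$ to the history. This copy is now *$i$-open*.
- To decrement counter $i$, choose an $i$-open copy and add its $Z_i$. This copy is no longer open.

The tuple of each store is $\vec c$ followed by the names just added, padded with an entry of $\vec c$ to width $|\vec c|+n$.

By the first observation, the components of the graph of $H\setminus\{\vec c\}$ are exactly the intersections of $H$ with the used copies. By the second, this graph is first-order definable from $H$ and $\vec c$.

Let $\chi_i$ say that $x$ satisfies $\psi_i$ and lies in a component with exactly $|Y_i|$ elements. This is first-order, and $\vec c$ is read from the store. By the choice of the sets and formulas, $\chi_i$ defines the union of the sets $Y_i$ of the $i$-open copies. We obtain a scheme with $b_i=0$, $d_i=|Y_i|$ and $e=n$. ∎

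It remains to see that the failure of (a) and (b) forces a pairing.

**Lemma 19.** *Suppose that distinct circuits are disjoint, and that all elements of circuits have the same type. Then $\mathbb A$ is paired. If there are no circuits, then $\mathbb A$ is sorted.*

*Proof.* Let $E$ be the union of all circuits. By (I1), $E$ is empty or is the set of realisations of one type. We proceed in four steps.

*Step 1: circuits are definable pairs.* Let $a\neq b$ lie in a circuit $K$. An automorphism fixing $\mathbb A\cup\{a\}$ pointwise maps $K$ to a circuit containing $a$, and hence to $K$. So $b$ has a finite orbit under these automorphisms. By (I4) and minimality, $K=\{a,b\}$.

These automorphisms therefore fix $b$, so $b$ is definable over $\mathbb A\cup\{a\}$. Thus $b=f(a)$ for a partial function $f$ definable over $\mathbb A$. All elements of $E$ are copies of $a$, so the circuits are exactly the sets $\{x,f(x)\}$ with $x\in E$.

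*Step 2: external elements can be permuted freely.* Let $\pi$ be a permutation of $\mathbb U$ that fixes $\mathbb A$ pointwise, preserves the type of each element, and commutes with $f$ on $E$. We show that $\pi$ is an automorphism.

Take a finite set $W$ of external elements that contains every circuit it meets. Obtain $W_0$ by removing one element from each circuit in $W$. Neither $W_0$ nor $\pi(W_0)$ contains a circuit, so both are independent. By (I3), $\pi$ preserves the type of $W_0$, enumerated as a tuple. The removed elements are $f$-images of elements of $W_0\cap E$, so $\pi$ preserves the type of $W$. Every finite subset of $\mathbb U$ lies in some such $\mathbb A\cup W$, and the claim follows.

*Step 3: the paired sort.* If $E=\emptyset$, put $C=\emptyset$. Otherwise let $D$ be the set of $x$ with $f(x)\neq x$ and $f(f(x))=x$, both values being defined. Then $D$ is definable over $\mathbb A$, is closed under $f$ and contains $E$.

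If $x\in D$ is external then so is $f(x)$, because $\mathbb A$ is closed under $f$. By (I4), $\{x,f(x)\}$ is then a circuit. Hence $D\setminus\mathbb A=E$.

Fix $a\in E$. For $x\in D$, let $\pi_x$ exchange $a$ with $x$ and $f(a)$ with $f(x)$, and fix everything else. In particular, $\pi_a$ is the identity and $\pi_{f(a)}$ is a transposition. Put
$$C=\{x\in D\mid\pi_x\text{ and }\pi_{f(x)}\text{ are automorphisms of }\mathbb U\}.$$
This set is closed under $f$. It is definable with parameters, because the signature is finite.

By Step 2 we have $E\subseteq C$. So $D\setminus C$ is a definable set contained in $\mathbb A$, and is finite by saturation. Consequently $C$ is definable over $\mathbb A$. As it has external elements, $C\cap\mathbb A$ is infinite.

The permutations $\pi_x$ with $x\in C$ flip the pair of $a$ and exchange it with any other pair in $C$. They therefore generate all finite permutations of $C$ that commute with $f$. All of these are automorphisms of $\mathbb U$.

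*Step 4: the other sorts.* By Step 2, external elements outside $C$ that have the same type are twins. There are at most $2^{\aleph_0}$ types, and $\mathbb A$ is countable. So the twin relation has at most $2^{\aleph_0}$ classes on $\mathbb U\setminus C$, and by saturation it has finitely many. Let $P_1,\dots,P_s$ be their nonempty intersections with $\mathbb A$.

Take a finite permutation of $\mathbb A$ that preserves each $P_i$ and commutes with $f$ on $C\cap\mathbb A$. Extended by the identity, it is a product of transpositions of twins and permutations from Step 3. So it is an automorphism of $\mathbb U$, and hence of $\mathbb A$. Thus $P_1,\dots,P_s,C\cap\mathbb A$ and $f$ form a pairing. If there are no circuits then $C=\emptyset$. ∎

*Proof of Theorem 15.* A 2-counter scheme yields a 1-counter scheme, so Lemma 16 covers unstable theories. Suppose that the theory is stable. If $\mathbb A$ is not paired then, by Lemma 19, case (a) or (b) of Lemma 18 applies. If $\mathbb A$ is not sorted then, by Lemma 19, there is a circuit and case (c) applies. ∎

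## 7 Life cycles and bisimilarity

We now vary the two things kept fixed so far: what the history records, and which question is asked. The proofs are in Appendix B.

A history distinguishes only fresh names from old ones. For sessions or memory, one would also like to know which names are still in use.

**Definition 20.** A ***life cycle*** $\Lambda$ is a finite directed graph, possibly with loops, on at least two *phases*. Every phase is reachable from an initial phase $0$. A phase other than $0$ is *transient* if it has an edge to a different phase. We write $\mathrm{tr}(\Lambda)$ for the number of transient phases.

A *$\Lambda$-history* assigns a phase to every name, initially $0$. In a *$\Lambda$-automaton*, each transition carries an edge $(\gamma,\gamma')$ of $\Lambda$ in place of an optional mark. It can read only a name in phase $\gamma$, and moves that name to phase $\gamma'$. Registers may hold names in any phase. In the logic, $\#$ is replaced by a test for each phase. We write $\mathrm{MC}(\mathbb A,\Lambda)$ for the resulting problem.

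Call $\Lambda$ *plain* if it has two phases and $\mathrm{tr}(\Lambda)=0$. A plain life cycle records one growing set, as in the previous sections. For sorted $\mathbb A$, let $w(\mathbb A)\geq1$ be the number of infinite twin classes.

**Theorem 21.** *Let $\mathbb A$ be a data domain and $\Lambda$ a life cycle that is not plain. Then $\mathrm{MC}(\mathbb A,\Lambda)$ is:*

1. *EXPTIME-complete if $\mathbb A$ is sorted and $\mathrm{tr}(\Lambda)=0$;*
2. *EXPSPACE-complete if $\mathbb A$ is sorted and $\mathrm{tr}(\Lambda)=w(\mathbb A)=1$;*
3. *undecidable in all other cases.*

For example, over pure names the life cycles $\mathit{fresh}\to\mathit{open}\to\mathit{closed}$ and $\mathit{free}\rightleftarrows\mathit{allocated}$ are decidable, with any choice of loops. One can thus check whether a system is always able to close all its open sessions, however many there are. A second infinite sort of names, or a second transient phase, makes model checking undecidable.

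We finally turn to bisimilarity. Given an FRA and states $q_1,q_2$ without available registers, the problem asks whether $(q_1,\emptyset,\emptyset)$ and $(q_2,\emptyset,\emptyset)$ are strongly bisimilar. Over $(\mathbb Q,<)$, a formula can test that an interval contains no old name. Attacker in the bisimulation game cannot exploit the absence of old names, and this restores decidability.

**Theorem 22.** *Bisimilarity of FRAs over $(\mathbb Q,<)$ is decidable. It is ACKERMANN-complete under primitive recursive reductions.*

## 8 Conclusion

We classified model checking of μFHML on FRAs over all countably infinite domains with a finite relational signature. The complexity is governed by whether the history can hold no counter, one counter or two.

Two questions remain open here. The first is to classify the domains with decidable bisimilarity, which by Theorem 22 include some that are not paired. The second concerns histories that are closed under the operations of the domain, such as linear span. One step can then add unboundedly many names, so our counter schemes do not apply directly.

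## A Proofs from Section 5

### Proof of Proposition 14

We use the counter as the time coordinate of a computation table, as in [9].

Fix a deterministic Turing machine for an EXPSPACE-complete language. On a given input it uses at most $2^n$ tape cells, with $n$ polynomial in the input length. Let $c(j,i)$ be the content of cell $i$ at time $j$, including the state if the head is there. We may assume that, for a fixed finite function $F$,
$$c(j+1,i)=F\big(c(j,i-1),c(j,i),c(j,i+1)\big),$$
with cell indices modulo $2^n$. We may also assume that the machine accepts iff $c(j,0)=\mathit{acc}$ for some $j$.

The FRA has one state, no registers, an unmarked $\mathsf{any}$ loop and a marked $\mathsf{new}$ loop. The sentence first chooses two distinct names to serve as bits. Cell indices $i$ and symbols $\gamma$ are tuples of these bits. Equality formulas of polynomial size express $i'=i\pm1$, and also $\mathit{Init}(i,\gamma)$, which means $c(0,i)=\gamma$.

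Define $\mathit{Cell}$ as
$$\begin{aligned}\mu X(\vec y,i,\gamma).\ &\big(\mathit{zero}_1(\vec y)\land\mathit{Init}(i,\gamma)\big)\\\lor\ &\Big(\neg\mathit{zero}_1(\vec y)\land\bigvee\nolimits_{\vec z}\big(\mathit{step}_{-1}(\vec y,\vec z)\land\langle\mathsf{any},\vec z\rangle\mathit{Prev}\big)\Big),\end{aligned}$$
where $\mathit{Prev}$ is
$$\bigvee\nolimits_{\alpha,\beta,\beta'}\big(\gamma=F(\alpha,\beta,\beta')\land X(\vec z,i-1,\alpha)\land X(\vec z,i,\beta)\land X(\vec z,i+1,\beta')\big).$$
Define $\mathit{Up}$ as
$$\mu Y(\vec y).\ \mathit{Cell}(\vec y,0,\mathit{acc})\lor\bigvee\nolimits_{\vec z}\big(\mathit{step}_{+1}(\vec y,\vec z)\land\langle\mathsf{any},\vec z\rangle Y(\vec z)\big).$$
After the choice of bits, the sentence continues as
$$\mu Z.\ \big(\bigvee\nolimits_x\langle\mathsf{any},x\rangle Z\big)\lor\bigvee\nolimits_{\vec y}\big(\mathit{start}(\vec y)\land\mathit{Up}(\vec y)\big).$$

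Suppose that $(H,\vec y)$ represents $j$ and that $\mathit{Cell}(\vec y,i,\gamma)$ holds at history $H$. Induction on $j$ gives $c(j,i)=\gamma$. All stores visited by $\mathit{Up}$ represent natural numbers, so the sentence implies acceptance.

Conversely, let $c(j,0)=\mathit{acc}$. Take stores representing the walk $0,1,\dots,j,\dots,1,0$. By induction on $j'$, the store for $j'$ on the descending half satisfies $\mathit{Cell}(\vec y,i,c(j',i))$ for every $i$. The ascending half then witnesses $\mathit{Up}$, and the sentence holds.

For EXPTIME-hardness, take a machine running in time less than $2^n$. Let $\vec y$ be an $n$-bit number, replace the counter tests by binary arithmetic, and delete the modalities and the fixpoint $Z$. This needs only two distinct names, and is the classical argument for fixpoint logic [23]. ∎

## B Proofs from Section 7

### Proof of Theorem 21

*Upper bounds.* Follow the proof of Proposition 9. As parts, take the infinite twin classes and the singletons of all remaining names. The kind of a name is now its part together with its phase.

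For an infinite part, the number of names in phase $0$ is always infinite. The number in a phase that is neither initial nor transient never decreases. For singleton parts all numbers are at most one. This leaves $\mathrm{tr}(\Lambda)\cdot w(\mathbb A)$ kinds. If there are none, the compressed game is finite. If there is one, it takes the role of the half kind.

*Lower bounds.* Use the automaton with one state, no registers, and a separately tagged loop for each edge of $\Lambda$. Consider nondeterministic programs with finite control and finitely many name variables. They may guess names, make first-order tests on the domain and the phases, and move a name along an edge.

A least fixpoint expresses that such a program can halt: the variables and a binary code of the control state are its arguments. A program can bring a name from phase $0$ to any phase. It suffices to implement two counters with zero tests in each of the following cases, which together cover item 3.

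*Case 1: $\mathbb A$ is not paired.* Fix an edge from $0$ to a phase $\gamma\neq0$, and treat the names in phase $\gamma$ as the history $H$. By Theorem 15, the simulation in Proposition 13 can be carried out by a program.

*Case 2: $\mathbb A$ is paired but not sorted.* The names $a$ and $a^*$ are twins. If they had a further twin then, by the symmetries of the pairing, all of $C$ would lie in one twin class. Then $\mathbb A$ would be sorted. So there are infinitely many twin classes of size two. These classes, which we call pairs, are definable.

Suppose that there are distinct phases $\gamma_1,\gamma_2\neq0$. Let counter $i$ be the number of pairs with one member in phase $\gamma_i$ and the other in phase $0$. To increment it, move one member of an untouched pair to $\gamma_i$. To decrement it, move the second member of a counted pair to $\gamma_i$.

Otherwise the phases are $0$ and $\gamma$. There is an edge from $\gamma$ to $0$, as $\Lambda$ is not plain. Let counter $i$ be the number of pairs with exactly $i$ members in phase $\gamma$. Increments use a pair with both members in phase $0$, and decrements return a pair to that condition.

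In both situations the zero tests are first-order.

*Case 3: $\mathbb A$ is sorted, $w(\mathbb A)\geq2$ and some phase $\gamma$ is transient.* Guess names $c_1,c_2$ that are not twins. Let counter $i$ be the number of twins of $c_i$ in phase $\gamma$. Increments move such a twin from $0$ to $\gamma$, and decrements move one out of $\gamma$. These operations are correct for every guess. If both twin classes are infinite, increments are always possible.

*Case 4: there are distinct transient phases $\gamma_1,\gamma_2$.* Let $n_i$ be the number of names in phase $\gamma_i$. Both numbers can be incremented and tested for zero. If a phase outside $\{\gamma_1,\gamma_2\}$ is reachable from each $\gamma_i$, then both can also be decremented and we are done.

Otherwise, as both phases are transient, there are edges $\gamma_1\to\gamma_2\to\gamma_1$. So units can be transferred between $n_1$ and $n_2$. Adapting the prime encoding of [15], represent counter values $(x,y)$ by $n_1=2^x3^y5^z$, for some $z$, and $n_2=0$.

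Transferring everything to $n_2$ and back determines $n_1$ modulo $6$, which gives both zero tests. Now let $p>q$, with $q$ dividing $n_1$. During the transfer to $n_2$, add $p-q$ new units to $n_2$ for every $q$ transferred. Transferring back then leaves $n_1$ multiplied by $p/q$. The factors $2$, $3$, $5/2$ and $5/3$ implement the increments and decrements.

It remains to show hardness in items 1 and 2. With a transient phase, the number of names in that phase is a counter with increments, decrements and a zero test. Substituting these operations in Appendix A gives EXPSPACE-hardness. The EXPTIME-hardness argument does not use the history. ∎

### Proof of Theorem 22

*Upper bound.* Both sides of the bisimulation game read the same names, so they share their history. Positions are therefore triples $(s_1,s_2,H)$, with $s_i=(q_i,\rho_i)$.

Let $W_n$ be the set of positions from which Attacker wins within $n$ rounds. Each configuration has finitely many successors for each label. Hence the non-bisimilar positions are those in $\bigcup_nW_n$.

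The names stored in $s_1$ and $s_2$ cut $\mathbb Q$ into at most $2r+1$ open intervals. The *shape* of a position consists of its two states and the order type of the register contents. Its *gap vector* lists the number of names of $H$ in each interval. Positions with the same shape and gap vector are related by an automorphism. We may thus regard $W_n$ as a set of pairs of a shape and a gap vector.

**Claim 1.** *For each shape, $W_n$ is upward closed in the gap vector.*

Let $(s_1,s_2,H)\in W_n$ and let $H'\supseteq H$ be finite. Defender has finitely many replies in each round, so Attacker has a winning strategy that uses a finite set $F$ of names. By density, some automorphism fixes $H$ pointwise and maps $F\setminus H$ outside $H'$.

The image of the strategy still wins from $(s_1,s_2,H)$, and it plays no name of $H'\setminus H$. Along its plays, the same transitions are enabled whether we start from $H$ or from $H'$. So $(s_1,s_2,H')\in W_n$.

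**Claim 2.** *Membership in $W_n$ depends only on the shape and on the gap vector truncated at $2^n-1$.*

This is clear for $W_0=\emptyset$. Put $B=2^n-1$, and take two positions of the same shape whose vectors agree when truncated at $2B+1$. A stored name played in one position is matched by the corresponding stored name in the other.

Any other name is old or fresh, and splits the remaining old names of its interval into a left and a right part. In the other position, choose a name of the same status in the corresponding interval, so that the sizes of the parts agree when truncated at $B$. This is possible because the two gaps are equal or both at least $2B+1$, and because fresh names are dense.

The two names enable the same transitions. The new gap vectors arise from the split ones by adding adjacent entries, plus one for each separating name that is not kept in a register. So they agree when truncated at $B$, and the claim follows by induction.

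By Claim 2, $W_{n+1}$ can be computed from $W_n$ in time elementary in $n$ and the input size. Once $W_{n+1}=W_n$, the sequence is constant and we can answer the question.

Suppose that $W_0\subsetneq\dots\subsetneq W_L$. By Claim 2, choose $x_n\in W_{n+1}\setminus W_n$ with entries below $2^{n+1}$. By Claim 1, there are no $i<j$ such that $x_i$ and $x_j$ have the same shape and $x_i\leq x_j$.

Encode shapes by distinct unit vectors. We obtain a sequence in $\mathbb N^d$, with $d$ at most exponential in the input size, that has no increasing pair. Its $n$-th term has entries below $2^{n+1}$. By [6], the length of such a sequence is bounded by the Ackermann function applied to a primitive recursive function of $d$. So the problem is in ACKERMANN [17].

*Lower bound.* Consider machines with finite control and $d$ counters, initially zero. Their operations are increments, decrements of positive counters, and resets. Reachability of a given control state is ACKERMANN-hard [17, 18].

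We build an FRA $\mathcal B$ with registers $l_i,u_i$, for $1\leq i\leq d$, and $\mathit{top}$. Every transition has its own tag. The automaton first reads names $l_1<u_1<\dots<l_d<u_d$ and sets $\mathit{top}=u_d$. It then follows the control of the machine.

- An increment of counter $i$ reads a name $a$ with $l_i<a<u_i$.
- A decrement of counter $i$ reads such a name and stores it in $l_i$.
- A reset of counter $i$ reads names $a,b$ with $\mathit{top}<a<b$. It stores $a$ in $l_i$, and $b$ in both $u_i$ and $\mathit{top}$.

Between operations, the intervals $(l_i,u_i)$ are disjoint and $\mathit{top}=\max H$. Put $v_i=|H\cap(l_i,u_i)|$. Call a run *honest* if every decrement reads an old name.

In an honest run, an increment raises $v_i$ by at most one. A decrement requires $v_i>0$ and lowers it by at least one. A reset sets it to zero, and no operation affects the other values. So the machine can follow the run with each counter at least $v_i$.

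Conversely, every run of the machine is followed exactly by an honest run. It reads a fresh name for an increment, and the least old name of the interval for a decrement. So the target state is reachable iff an honest run reaches it.

We enforce honesty by Defender's forcing [10]. Take two copies $L$ and $R$ of $\mathcal B$. For each decrement transition from $q$ to $q'$, add *marked* transitions from $q^L$ to $q'^R$ and from $q^R$ to $q'^L$, with the same tag, guard and update. Give the target state a loop with a new tag in $L$ only.

If an honest run reaches the target, Attacker plays it in $L$. No marked transition is enabled on its labels, so Defender must follow in $R$. Attacker then wins with the new tag.

Otherwise, consider the identity relation together with the pairs $(c^L,c^R)$, for $c$ reachable by an honest run. Honest steps are matched in the other copy. On a decrement that reads a fresh name, both sides have the same two successors. So this relation is a bisimulation.

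Hence the two initial configurations are bisimilar iff the target is unreachable. As ACKERMANN is closed under complement, the theorem follows. ∎
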